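\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\avg}{avg}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bos}{\mathsf{BOS}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\CE}{\mathrm{CE}}
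\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\dhead}{d_{\mathrm{head}}}

\title{How much data does a transformer need\\ to output an abstract symbol?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a transformer can answer with a symbol that did not occur in its training data. Boix-Adser\`a et al.\ formalized this question through next-token \emph{template tasks}, and analyzed the copying of a one-token input at the first instant of training. We prove that a single attention layer of finite width, trained by SGD, learns \emph{every} such task. If an answer must be moved from an earlier position, the number of samples is linear in the embedding dimension $d$. One extra trainable scalar per head makes it independent of $d$. For labels determined by rules of bounded size, a fixed attention bias makes the bounds polynomial in the context length and the number of rules, even with exponentially many templates.

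The linear cost is necessary. Standard transformers of any fixed depth, with all hidden weights trained by SGD at any learning rates, need $\Omega(d)$ samples when the output norm is of the order of the logits to be produced. With no restriction on the output norm, and over a large vocabulary, any successful training procedure must move the law of the weights by $\Omega(d)$ in relative entropy.
\end{abstract}

\section{Introduction}

A language model that evaluates a program or completes a proof has two things to do with a variable name. It must recognize where the name recurs, and it must be able to write the name down. Marcus \cite{Mar98} argued that trained networks can do neither for names outside their training data. Does a transformer learn to do both? And how much data does each ability cost?

Boix-Adser\`a, Saremi, Abbe, Bengio, Littwin and Susskind \cite{BSA+24} showed that recognition is learned: on template tasks with numerical labels, an infinitely wide transformer generalizes to unseen symbols. For tasks whose answer is itself a symbol, their theory covers one example. On the task of copying a single token, they computed the derivative of the test loss at time zero and infinite width. The loss does not decrease for a standard attention layer, and it does decrease once a trainable multiple $bI$ of the identity is added to each value--output matrix. This leaves open which next-token tasks are learnable, whether depth or further training cures the failure, and how much data the modification saves.

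We prove that all of these tasks are learnable, that the modification saves a factor proportional to the width, and that this saving persists against deep networks with trained features.

\subsection{Template tasks whose answer is a symbol}

A template is a string with wildcards, written here as Greek letters. Samples are formed by replacing the wildcards with distinct tokens, and the test samples use tokens absent from the training data. Compare
\[
\alpha\,\beta\,\alpha\to\texttt{yes},\quad \alpha\,\beta\,\beta\to\texttt{no}
\qquad\text{with}\qquad
\alpha\,\beta\,\alpha\to\beta,\quad \alpha\,\beta\,\beta\to\alpha .
\]
Both tasks require the same relation to be recognized. Only the second requires a symbol to be carried from an earlier position to the output. We call such a task \emph{moving}.

Natural tasks have far too many templates to learn one at a time. In \emph{two-step variable lookup}, the input lists $n\ge3$ assignments $\alpha_i=\alpha_{\pi(i)}$, for a cyclic permutation $\pi$, and then a query $\alpha_i$. The answer is $\alpha_{\pi(\pi(i))}$. There are $n!$ templates, so the test template is usually unseen too. Yet the answer is determined by $n(n-1)$ rules, each inspecting five positions. Our guarantees depend on the rules and not on the number of templates.

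\subsection{Main results}

Let $d$ be the embedding dimension, $k$ the context length and $m$ the vocabulary size. Uniform guessing has cross-entropy $\log m$. In the informal statements, \emph{learning} means reducing the loss on unseen symbols to a small constant fraction of $\log m$. Another factor of $\log m$ in the sample size makes the loss a small constant.

\paragraph{(1) One attention layer learns every next-token template task}
\begin{theorem}[Informal Theorem~\ref{thm:upper}]
A softmax attention layer of finite width, trained by one-pass SGD on diverse data, learns any next-token template task from $O(d)$ samples. It needs only $O(1)$ samples if the task is not moving, or if each head has the additional parameter $b$. For tasks given by $J$ rules of bounded size, the hidden factor is quasi-polynomial in $kJ$, and polynomial if the first token has a suitable fixed attention bias.
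\end{theorem}
No MLP layer is needed, and the result holds for all nonzero values of the softmax inverse temperature and the positional embedding scale.

\paragraph{(2) Depth and feature learning do not remove the factor $d$}
\begin{theorem}[Informal Theorem~\ref{thm:samples}]
Train a standard transformer with $L$ sublayers on $N$ examples by SGD, with any learning rates, momentum and weight decay. If its output vectors have norm $\tau$ and its token embeddings remain well spread, then on a moving template it improves on guessing by at most $O(\tau\sqrt{NkL/d})$.
\end{theorem}
The learner in (1) can be run with $\tau=O(\log m)$. At that output scale the two theorems match, and give the following sample complexities for every fixed task and depth (Corollary~\ref{cor:law}).
\begin{center}
\begin{tabular}{l|cc}
 & standard & with $bI$\\ \hline
task is not moving & $O(1)$ & $O(1)$\\
task is moving & $\Theta(d)$ & $O(1)$
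\end{tabular}
\end{center}
In this sense the inverse scaling identified in \cite{BSA+24} is exactly linear, and it occurs exactly on the tasks that move a symbol.

\paragraph{(3) Moving a symbol requires $\Omega(d)$ nats at any output scale}
\begin{theorem}[Informal Theorem~\ref{thm:info}]
Over a large vocabulary, suppose a training procedure gives a standard transformer constant accuracy on a moving template. Then the law of the trained weights has relative entropy $\Omega(d)$ with respect to the initialization.
\end{theorem}
Here every weight may be trained, including the embeddings. The theorem gives sample lower bounds for Bayesian inference and for Langevin training of any duration.

\subsection{Related literature}

The closest work is \cite{BSA+24}, from which we take template tasks, the measure of data diversity, and the $bI$ modification. Guan and Bradic \cite{GB26} extend its kernel analysis to classification with a fixed set of labels, where no unseen symbol has to be produced. Lazi\'c et al.\ \cite{LFGS26} do study the production of unseen tokens. They prove that the unembeddings of such tokens can collapse under weight decay, and find empirically that copy heads, diverse data and frozen embeddings together succeed. Theorem~\ref{thm:upper} gives a guarantee for that combination, and our lower bounds show an obstruction that remains without collapse. The effect of symbol diversity is also studied in \cite{TP25,LW26}. We know of no earlier learning guarantee for general template tasks with symbolic labels, nor of a lower bound for them that covers deep trained networks.

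Analyses of induction heads \cite{BCB+23,NDL24} and a Bayesian theory of copy heads \cite{LFL+26} describe how particular circuits form in shallow models. Fu et al.\ \cite{FGBM23} study random-feature attention for in-distribution regression. A one-layer transformer needs size growing linearly with $k$ to solve the induction task \cite{SHT24}, which is consistent with our use of $\mathrm{poly}(k)$ heads. Our construction uses the first token as an attention sink, a phenomenon described in \cite{XTC+24}. Established proof techniques are credited where they are used.

\section{Formal definition of the tasks}

Let $\cX$ be a vocabulary of $m\ge3$ tokens and $\cW$ a nonempty finite set of wildcards. All strings and templates have length between $2$ and $k$. They begin with a token $\bos$ that occurs nowhere else and is never a label. A set $\cR\subseteq\cX$ of \emph{reserved} tokens contains every token named in a template, label or rule.

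A \emph{substitution map} is an injection $s:\cW\to\cX\setminus\cR$, and $\sub(z,s)$ denotes $z$ with its wildcards replaced according to $s$. A sequence of tokens \emph{matches} a sequence $z$ of tokens and wildcards if it arises by replacing the distinct wildcards of $z$ with distinct tokens not occurring in $z$. Two templates are \emph{disjoint} if no string matches both.

\begin{definition}
A \textbf{next-token template task} consists of a distribution $\mu$ on pairwise disjoint templates, a label $f_*(z)$ for each template, and a distribution $\mu_z$ on substitution maps for each template. The label is a reserved token or a wildcard of $z$. A sample is $(\sub(z,s),\sub(f_*(z),s))$, with $z\sim\mu$ and $s\sim\mu_z$. The \textbf{diversity} is
\[
\rho=\Big(\max_{z,t}\ \Prob_{s\sim\mu_z}[t\in s(\cW)]\Big)^{-1}\le m .
\]
A template is \textbf{moving} if its label is a wildcard different from its last entry. A task is moving if one of its templates is.
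\end{definition}

A token is \emph{unseen} if it is not reserved and is never used by any $\mu_z$. Test samples are drawn with $z\sim\mu$ and an arbitrary fixed substitution map $s_{\mathrm{test}}$ into the unseen tokens.

\begin{definition}
A \textbf{rule} $(l,S,r,y)$ consists of a length $l\le k$, a nonempty set of positions $S\subseteq\{2,\dots,l\}$, a pattern $r\in((\cR\setminus\{\bos\})\cup\cW)^S$, and an output $y$. The output is a wildcard of $r$ or a token of $\cR\setminus\{\bos\}$. The rule \textbf{fires} on a string $x$ if $x$ has length $l$ and $x_S$ matches $r$. It then votes for the token corresponding to $y$.

A task is \textbf{$(q,J)$-local} if there are $J$ rules with $|S|\le q$ such that, for every template $z$ and substitution map $s$, the label of $\sub(z,s)$ gets strictly more votes than any other token.
\end{definition}

Every task with $J$ templates is $(k-1,J)$-local: use one rule per template. Two-step variable lookup is $(5,n(n-1))$-local. Returning the unique most frequent symbol of a length-$k$ string is $(1,k-1)$-local.

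\section{Analysis of one attention layer}

\subsection{Architecture and training}\label{sec:arch}

The token embeddings $e_t$ and positional embeddings $p_j$ are independent $N(0,I_d/d)$ vectors. For a string $x$ of length $l$, put $u_j=e_{x_j}+\gamma p_j$. Head $h\in[H]$ gives position $j$ the score
\[
\frac{\beta}{\sqrt{\dhead}}\langle W_{Q,h}u_l,W_{K,h}u_j\rangle+\nu\one[j=1].
\]
Here $\nu$ is a fixed bias, and $\nu=0$ is ordinary attention. Let $c_h$ be the average of the $u_j$ under the softmax of these scores. The output vector is
\begin{equation}\label{eq:layer}
o(x)=b_0u_l+\frac1{\sqrt H}\sum_{h=1}^H(W_{O,h}W_{V,h}+b_hI)\,c_h ,
\end{equation}
and the logit of token $t$ is $\langle e_t,o(x)\rangle$.

The matrices $W_{Q,h},W_{K,h},W_{V,h},W_{O,h}^T\in\R^{\dhead\times d}$ start with independent centered Gaussian entries, of variances $1$, $1$, $1/\dhead$ and $\sigma_O^2\le1$ respectively. The choice $\sigma_O^2=1/d$ is the mean-field output scaling, and $\sigma_O^2=1$ is the kernel scaling. Initially $b_0=1$ and $b_1=\dots=b_H=0$.

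The \emph{standard} layer trains the skip weight $b_0$ and the matrices $W_{O,h}$. The \emph{modified} layer also trains $b_1,\dots,b_H$. Call the trained parameters $\theta$. The loss on a sample is
\[
\ell_\lambda(\theta;x,y)=\CE(\theta;x,y)+\lambda\|o(x;\theta)\|^2,
\]
where the cross-entropy is over all $m$ tokens. The penalty is optional, and serves only to control the output norm in Corollary~\ref{cor:law}. We run one pass of SGD on $N$ independent samples with step size $\eta=\log m$, and return the average $\bar\theta$ of the iterates $\theta_0,\dots,\theta_{N-1}$.

\subsection{Every task is learned}

\begin{theorem}[Generalization to unseen symbols]\label{thm:upper}
For every $q\ge1$ and $\beta,\gamma\ne0$ there are constants $C_0,C\ge1$ with the following property. Consider a $(q,J)$-local task, and set
\begin{equation}\label{eq:K}
\nu_*=C_0\log(kJ),\qquad K=\exp\big(C\nu_*+C(\nu-\nu_*)^2\big).
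\end{equation}
Let $D=d$ for the standard layer and $D=1$ for the modified layer. Suppose that
\[
\min(d,\dhead,H)\ge K\log(mH),\qquad H\dhead\ge d,\qquad \rho\ge2kN,\qquad 0\le\lambda\le\frac1{C\log m}.
\]
Then there is an event $\cG$, determined by the initialization and of probability at least $1-1/m$, such that for every $s_{\mathrm{test}}$,
\[
\E\big[\one_\cG\,\ell_\lambda(\bar\theta;x_{\mathrm{test}},y_{\mathrm{test}})\big]
\le K\Big(\frac{D\log m}{N}+\lambda(\log^2m+\sigma_O^2d)\Big).
\]
One may also take $D=1$ for the standard layer if exactly one rule fires on each string of the task, and rules with a wildcard output always vote for the last token.
\end{theorem}

For $\nu=\nu_*$ we have $K=(kJ)^{O(1)}$, and for $\nu=0$ we have $K=(kJ)^{O(\log(kJ))}$. The last sentence of the theorem applies to every task that is not moving, with one rule per template.

\paragraph{Proof sketch} (1) We show that a weighted average of random heads evaluates any rule. (2) We turn this average into a direction in parameter space. (3) We show that SGD competes with that direction on unseen symbols.

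\emph{(1) Random heads evaluate rules.} Let $A$ be an array of independent standard Gaussians, whose rows and columns are indexed by the disjoint union of $\cX$ and $[k]$. An \emph{ideal head} gives position $j$ of a length-$l$ string the score
\begin{equation}\label{eq:ideal}
s_j=\beta\big(A(x_l,x_j)+\gamma A(x_l,j)+\gamma A(l,x_j)+\gamma^2A(l,j)\big)+\nu\one[j=1].
\end{equation}
Let $M_A(x,t)$ be its total attention weight on the positions that carry the token $t$.

\begin{lemma}[Ideal heads evaluate rules]\label{lem:ideal}
Let $(l,S,r,y)$ be a rule with $|S|\le q$, and let $j_*\in S$. There is a function $\varphi$, with $|\varphi|\le K$, such that for every string $x$ and token $t$,
\[
\Big|\E[\varphi(A)M_A(x,t)]-\one[\text{the rule fires on }x]\big(\one[t=x_{j_*}]-\one[t=\bos]\big)\Big|\le\frac1{32J}.
\]
The function depends only on the entries $A(l,v)$ in which $v$ is a position in $S\cup\{1\}$ or a token of $r$.
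\end{lemma}

The function $\varphi$ never looks at the scores of the substituted symbols. It detects their equalities because equal symbols share their Gaussian noise. When most of the attention goes to $\bos$, the softmax has an expansion in the variables $e^{s_j}$, and the mixed moments of these lognormal variables determine the equality pattern. The proof is in Appendix~\ref{app:ideal}.

\emph{(2) The cost of the identity.} To carry out a vote, head $h$ should apply a multiple of the identity to $c_h$. The modified layer does so by changing one scalar. The standard layer adds a multiple of $W_{V,h}^T$ to $W_{O,h}$, at a squared Frobenius cost of order $d$. This accounts for $D$.

\emph{(3) From training loss to unseen symbols.} The loss is convex in $\theta$, so a regret bound controls the loss on each new sample before SGD updates on it. With probability at least one half, none of the substituted symbols of that sample has appeared earlier. The sample is then exchangeable with a test sample. Steps (2) and (3) are proved in Appendix~\ref{app:upper}.

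\section{Analysis of transformers of any depth}

The lower bounds rest on one feature of the standard architecture: every sublayer writes to the residual stream through its own Gaussian matrix. The term $b_hI$ in \eqref{eq:layer} bypasses that matrix.

\begin{definition}\label{def:net}
A \textbf{standard network} has \emph{output matrices} $W_1,\dots,W_L$, each with $d$ rows, and other parameters $\vartheta$, which include the embeddings and scalars $\iota_1,\dots,\iota_L$. On a string of length $l$ it computes
\[
h_j^0=e_{x_j}+\gamma p_j,\qquad h_j^i=\iota_ih_j^{i-1}+W_ia_j^i,\qquad o(x)=\omega\,h_l^L,
\]
with logits $\langle e_t,o(x)\rangle$. The vector $a_j^i$ is any measurable function of $h_1^{i-1},\dots,h_l^{i-1}$, and the scalar $\omega>0$ is any measurable function of $h_l^L$. These functions may depend on the parameters in $\vartheta$ other than the token embeddings.

At initialization, $W_i$ has independent $N(0,\sigma_i^2)$ entries with $\sigma_i>0$, and $e_t\sim N(0,I_d/d)$. These matrices and vectors are independent of each other and of the remaining parameters.
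\end{definition}

The definition covers pre-norm transformers with $L$ attention and MLP sublayers, with any heads, masks and activations, and an optional final RMS normalization with scalar gain. It includes the standard layer of Section~\ref{sec:arch}.

A \emph{copy family} is a fixed collection of strings $(x^t)_{t\in U}$, where $U\subseteq\cX$, that share their length and their last token. The string $x^t$ contains $t$ and has label $t$, and the last token is not in $U$. A moving template gives a copy family: fix the other wildcards, and let the label wildcard range over $U$. We write $\avg_t$ for the average over $U$, and $\cL_U$ for the average cross-entropy. We write $\Acc_U$ for the fraction of strings whose label is the unique token with the largest logit.

\subsection{Gradient methods need a linear number of samples}

A \emph{first-order method with $N$ examples} makes $N\ge1$ forward and backward passes in total, each on one string, for a loss that is a function of the network's outputs and $\vartheta$. A batch counts once per example, and repeated examples count again. At all times its output matrices have the form $\alpha_iW_i^0+\Delta_i$, where $W_i^0$ is the initialization. The scalars $\alpha_i$, the matrices $\Delta_i$ and the parameters $\vartheta$ may be any functions of the initial $\vartheta$, the data, independent randomness, and the earlier passes.

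The method is \emph{span-preserving} if the columns of $\Delta_i$ lie in the span of the columns of the earlier gradients with respect to $W_i$. SGD is span-preserving, with any batch sizes, learning rates, clipping, momentum and weight decay.

\begin{theorem}[Sample lower bound]\label{thm:samples}
Fix a standard network and a copy family. For the trained weights, let $\tau^2=\avg_t\|o(x^t)\|^2$, and let $\kappa$ be the operator norm of the empirical covariance of $(e_t)_{t\in U}$. For any first-order method with $N$ examples, with probability at least $1-\delta$,
\begin{equation}\label{eq:lower}
\cL_U\ \ge\ \log|U|-2\sqrt{\kappa L/\delta}\,\big(\tau\sqrt{Nk}+F\big).
\end{equation}
Here $F=0$ if the method is span-preserving. In general
\[
F=\sum_i\|\Delta_i\|_F\big(\avg_t\|\omega(x^t)a_i(x^t)\|^2\big)^{1/2},\qquad a_i=\iota_{i+1}\cdots\iota_L\,a_l^i .
\]
Inequality \eqref{eq:lower} also holds deterministically, with $F=0$ and $\delta$ replaced by $1$, at every stationary point of a loss on $N$ examples with positive weight decay on the output matrices.
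\end{theorem}

No bound on the weights or on the Lipschitz constant of the network is assumed. The idea is that training explores only $O(NkL)$ directions of the residual stream. Outside those directions, each sublayer still writes a fresh Gaussian vector, whatever it has computed. A subspace of dimension much less than $d$ is nearly orthogonal to most embeddings. The proofs of the theorem and of the next corollary are in Appendix~\ref{app:samples}.

\begin{corollary}[The linear law]\label{cor:law}
Fix a template distribution, its labels, and $\beta,\gamma\ne0$. Let $\nu=0$ and $\sigma_O^2=1/d$. There is a constant $C'$, independent of $d$ and $m$, such that the following holds for all $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $D=1$ if the layer is modified or the task is not moving, and $D=d$ otherwise. Under the width and diversity conditions of Theorem~\ref{thm:upper}, train on $N=\lceil C'D/\epsilon\rceil$ samples with $\lambda=D/(N\log m)$. With probability at least $0.9-1/m$, the test cross-entropy is at most $\epsilon\log m$. On any given copy family formed from a template of the task and unseen tokens, $\cL_U\le\epsilon\log m$ and $\tau\le C'\log m$ hold with the same probability.
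\item[(b)] Let $d\ge3$ and $|U|\ge\max(d,\sqrt m)$. Train any standard network by any span-preserving method, with frozen token embeddings. If $\cL_U\le\frac14\log m$ and $\tau\le B\log m$ with probability greater than $1/2$, then
\[
N\ge\frac{d}{2304\,B^2kL}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}[Trained embeddings]
Suppose the tokens of $U$ are unseen, and plain SGD with step size $\eta$ trains the embeddings on the last-position cross-entropy. If the training outputs have norm at most $\tau_{\max}$, each example changes $(e_t)_{t\in U}$ by at most $\eta\tau_{\max}$ in Frobenius norm. So $\sqrt\kappa$ grows by at most $\eta\tau_{\max}N/\sqrt{|U|}$. Part (b) therefore persists, with a different constant, when $|U|\ge d(\eta\tau_{\max}N)^2$.
\end{remark}

\begin{remark}[Entrywise optimizers]
Adam is not span-preserving. Suppose each step changes each entry of a $d\times O(d)$ output matrix by $O(1/d)$, as in maximal-update scaling \cite{YHB+21}, and that $\|\omega a_i\|=O(1)$. Then $F=O(NL)$. In the setting of part (b), with $B,k,L$ fixed, \eqref{eq:lower} gives $N=\Omega(\sqrt d)$.
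\end{remark}

\subsection{Every training procedure needs a linear amount of information}

Theorem~\ref{thm:samples} is uninformative when $\tau$ is of order $\sqrt d$, as in the kernel scaling. The next bound concerns accuracy, and holds at every scale.

\begin{theorem}[Information lower bound]\label{thm:info}
Fix a standard network with initial law $P$, and a copy family with $|U|\ge d$. Suppose $m\ge2k$. For every law $Q$ on the parameters,
\[
\E_Q[\Acc_U]\ \le\ CL\Big(\frac dm\Big)^{1/3}+C\,\frac{\KL(Q\|P)+L}{d},
\]
where $C$ is an absolute constant.
\end{theorem}

The proof, in Appendix~\ref{app:info}, shows that under $P$ the strings of a copy family behave like $\Omega(d)$ independent trials, each unlikely to succeed. This holds even though the strings share all the weights. The next corollary bounds the relative entropy in two cases. Its first part uses the argument of Harel et al.\ \cite{HWV+25}.

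\begin{corollary}\label{cor:info}
In Theorem~\ref{thm:info}, the relative entropy can be bounded as follows.
\begin{enumerate}
\item[(a)] Let $\cL$ be the sum of the cross-entropies of $N$ fixed examples, each with mean at most $\ell_0$ under $P$. Let $Q$ be the posterior proportional to $e^{-\cL}dP$, or the law at any time of a Markov process that starts from $P$ and preserves this posterior, such as Langevin dynamics. Then $\KL(Q\|P)\le N\ell_0$.
\item[(b)] Suppose the trained parameters are scaled so that their initialization $\theta_0$ is a standard Gaussian vector, independent of the frozen parameters. Let any algorithm return $\hat\theta$. Let $Q$ be the law of the network with weights $\sqrt{1-\epsilon^2}\,\hat\theta+\epsilon g$, where $g$ is an independent standard Gaussian and $0<\epsilon<1$. Then $\KL(Q\|P)\le\E\|\hat\theta-\theta_0\|^2/(2\epsilon^2)$.
\end{enumerate}
\end{corollary}

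Thus, when $L\ll d$ and $m\gg dL^3$, Bayesian and Langevin learners need $\Omega(d/\ell_0)$ examples to reach constant accuracy. Under any optimizer, a solution that tolerates a constant level of weight noise must lie at mean squared distance $\Omega(d)$ from the initialization.

\section{Discussion}

Recognizing a relation among new symbols and producing one of them have different costs. The first needs a number of samples independent of the width. The second needs a number proportional to the width, because the network must learn to undo its own random output matrices. A trainable identity in each head removes this cost. A trainable skip weight, which Definition~\ref{def:net} allows, does not.

The results have limits. The upper bound keeps the embeddings and the query, key and value matrices frozen. The sample lower bound depends on the output norm, and the information bound constrains a deterministic optimizer only through the noise tolerance of its solution. Both count examples or information. Neither shows that a deep network needs $\Omega(d)$ \emph{distinct symbols} when it has unlimited examples. That question remains open, as do the exact rate for Adam and the benefit of the query--key identity also proposed in \cite{BSA+24}.

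\appendix

\section{Ideal heads evaluate rules (Proof of Lemma~\ref{lem:ideal})}\label{app:ideal}

In this appendix and the next, constants depend only on $q,\beta,\gamma$. The letter $K$ denotes a quantity of the form \eqref{eq:K}, whose constant $C$ may increase from line to line. In particular, $K$ absorbs constants and fixed powers of $k$, $J$ and itself.

\subsection{Lognormal moments identify equality patterns}

Put $\sigma^2=\beta^2(1+\gamma^2)>0$. For an integer vector $n$ and a set $B$, write $n(B)=\sum_{j\in B}n_j$. Let $\cN$ be the set of vectors in $\mathbb Z_{>0}^S$ whose subset sums are all distinct. For a partition $\pi$ of $S$ and a block $B\in\pi$, define
\[
Q_\pi(n)=\sum_{B'\in\pi}n(B')^2,\qquad g_{\pi,B}(n)=n(B)\,e^{\sigma^2Q_\pi(n)/2}.
\]

\begin{claim}\label{claim:indep}
For each pair $(\pi_*,B_*)$ with $B_*\in\pi_*$ there are finitely supported coefficients $(a_n)_{n\in\cN}$ such that, for all $\pi$ and $B\in\pi$,
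\[
\sum_na_ng_{\pi,B}(n)=\one[\pi=\pi_*,\ B=B_*].
\]
\end{claim}

\begin{proof}
It suffices to show that the finitely many functions $g_{\pi,B}$ are linearly independent on $\cN$. Suppose $\sum c_{\pi,B}g_{\pi,B}=0$, with some coefficient nonzero. Put $\Lambda_\pi(n)=\sum_{B\in\pi}c_{\pi,B}n(B)$. The blocks of a partition are disjoint, so some $\Lambda_\pi$ is a nonzero linear form. Distinct partitions have distinct quadratic forms $Q_\pi$.

A nonzero polynomial cannot vanish on all of $\mathbb Z_{>0}^S$. Hence there is $n\in\cN$ at which every nonzero form $\Lambda_\pi$ is nonzero and all the values $Q_\pi(n)$ are distinct. For every positive integer $T$ we have $Tn\in\cN$, so
\[
\sum_\pi\Lambda_\pi(n)\,e^{\sigma^2T^2Q_\pi(n)/2}=0 .
\]
As $T\to\infty$, the nonzero term with the largest $Q_\pi(n)$ dominates the others. This is a contradiction.
\end{proof}

\subsection{Extracting one moment from the softmax}

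Let $x$ have length $l$, and let $t\ne\bos$. In the notation of \eqref{eq:ideal}, put
\[
Y=e^{-s_1},\qquad X_j=e^{s_j},\qquad \Sigma=\sum_{j=2}^lX_j,\qquad \Sigma_t=\sum_{j:\,x_j=t}X_j .
\]
For every $p\ge1$,
\begin{equation}\label{eq:expand}
M_A(x,t)=\frac{Y\Sigma_t}{1+Y\Sigma}=\sum_{i=1}^p(-1)^{i-1}Y^i\Sigma_t\Sigma^{i-1}+R_p,\qquad |R_p|\le(Y\Sigma)^{p+1}.
\end{equation}
The variable $Y$ involves only the columns of $A$ indexed by $\bos$ and by position $1$. The variables $X_2,\dots,X_l$ involve neither column.

\paragraph{Strengthening the sink} Put $a_*=(\nu_*-\nu)/(\beta\gamma^2)$. Let $w$ be the density of the uniform law on $[a_*-1,a_*+1]$ relative to $N(0,1)$, evaluated at $A(l,1)$. Then $0\le w\le Ce^{a_*^2}\le K$. Multiplying by $w$ inside an expectation makes $A(l,1)$ uniform on that interval, and leaves the other entries unchanged. Under the new law, $Y=e^{-\nu_*}Y_0$. Here $Y_0>0$ has finite moments of all orders, and its law depends only on $\beta,\gamma$.

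\paragraph{Selecting a monomial} Fix $n\in\cN$ and let $p=n(S)$. Let $G$ be a nondegenerate centered Gaussian. The functions $1,e^u,\dots,e^{pu}$ are linearly independent on $[-1,1]$. Taking a dual basis on that interval gives bounded functions $\chi_0,\dots,\chi_p$ with
\[
\E[\chi_i(G)e^{i'G}]=\one[i=i']\,\E[e^{iG}]\qquad(0\le i,i'\le p).
\]
Using in each factor the functions for the appropriate variance, define
\[
\varphi_n=\prod_{j\in S}\chi_{n_j}\big(\beta\gamma^2A(l,j)\big)\prod_{\text{tokens }c\text{ of }r}\chi_{n(r^{-1}(c))}\big(\beta\gamma A(l,c)\big).
\]
This function is independent of $Y$ and $w$. It has mean zero, because every $n_j$ is positive.

Consider a monomial $X^{n'}=\prod_{j\ge2}X_j^{n'_j}$ of degree at most $p$. It is a product of exponentials of independent entries of $A$. The variable $\beta\gamma^2A(l,j)$ appears with multiplier $n'_j$, and $\beta\gamma A(l,c)$ appears with multiplier $n'(x^{-1}(c))$. So $\E[\varphi_nX^{n'}]$ vanishes unless $n'_j=n_j$ for all $j\in S$. This exhausts the degree, and forces $n'$ to vanish outside $S$.

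Since $n$ has distinct subset sums, the token factors then impose the following condition: each token of $r$ occupies exactly the same positions in $x_S$ as in $r$. Let $I(x)$ be the indicator of this condition, and let $\pi$ be the partition of $S$ by equality in $x_S$. We obtain
\[
\E[\varphi_nX^{n'}]=\one[n'=n]\,I(x)\,\E[X^n],\qquad
\E[X^n]=\exp\Big(\frac{\sigma^2}2Q_\pi(n)+\frac{\sigma^2\gamma^2}2\sum_{j\in S}n_j^2\Big).
\]

Let $B_t=\{j\in S:x_j=t\}$. The coefficient of $X^n$ in $\Sigma_t\Sigma^{p-1}$ is $n(B_t)(p-1)!/\prod_jn_j!$. By Minkowski's inequality, $\E\Sigma^{p+1}\le C_pk^{p+1}$. Substituting into \eqref{eq:expand} gives
\begin{equation}\label{eq:moment}
e^{p\nu_*}\E[w\varphi_nM_A(x,t)]=c_n\,I(x)\,g_{\pi,B_t}(n)+O\big(k^{p+1}e^{-\nu_*}\big).
\end{equation}
Here $g_{\pi,\emptyset}=0$. The number $c_n\ne0$ and the implicit constant depend only on $n,\beta,\gamma$.

\subsection{Concluding the proof}

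Let $\pi_*$ be the partition of $S$ by equality in $r$, and let $B_*$ be its block containing $j_*$. With the coefficients of Claim~\ref{claim:indep}, set
\[
\varphi=w\sum_n\frac{a_n}{c_n}e^{n(S)\nu_*}\varphi_n .
\]
Up to relabeling $S$, there are finitely many pairs $(\pi_*,B_*)$ with $|S|\le q$. So the number of terms, the coefficients and the degrees $n(S)$ are bounded by constants. Hence $|\varphi|\le K$.

The rule fires on $x$ exactly when $I(x)=1$ and $\pi=\pi_*$. In that case $B_t=B_*$ exactly when $t=x_{j_*}$. So \eqref{eq:moment} gives the required value for $t\ne\bos$, with error at most $Ck^Ce^{-\nu_*}$, where $C$ does not depend on $C_0$.

Since $\E\varphi=0$ and $\sum_tM_A(x,t)=1$, the value for $t=\bos$ follows by summing over the at most $k$ other tokens of $x$. As $kJ\ge2$, a large enough $C_0$ makes all the errors at most $1/(32J)$.

Finally, suppose the length of $x$ is not $l$. Then its scores do not involve row $l$ of $A$, and the expectation equals $\E[\varphi]\,\E[M_A(x,t)]=0$. \qed

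\section{Finite width and SGD (Proof of Theorem~\ref{thm:upper})}\label{app:upper}

\subsection{A direction with unit margin}

We sample an infinite-width solution to obtain a finite-width margin, as is done for ReLU networks in \cite{JT20}.

\begin{lemma}\label{lem:margin}
There is an event $\cG$ of probability at least $1-1/m$, invariant under permutations of the embeddings of non-reserved tokens, on which the following hold.
\begin{enumerate}
\item[(a)] Every $e_t$ has norm at most $2$. For every string $x$, the map $\theta\mapsto o(x;\theta)$ is affine and $C$-Lipschitz.
\item[(b)] For every string $x$, the initial logits are at most $K\log m$ in absolute value, and $\|o(x;\theta_0)\|^2\le C(1+\sigma_O^2d)$.
\item[(c)] There is a parameter vector $v$ with $\|v\|^2\le KD$. Adding $v$ to $\theta$ changes each $o(x)$ by a vector of norm at most $K$. On every string $\sub(z,s)$ of the task, it raises the correct logit by at least $1$ more than any other logit.
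\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:ideal} to each rule $i\in[J]$ to obtain $\varphi^i$. If the output of the rule is a wildcard, take $j_*$ to be a position of that wildcard. Otherwise take any $j_*\in S$. Put $\Phi=1+\sum_i\|\varphi^i\|_\infty\le K$ and $\varepsilon=c/(kJ\Phi)$, for a small constant $c>0$.

For two token or positional embeddings $a,a'$, define
\[
A_h(a,a')=\langle W_{Q,h}a,W_{K,h}a'\rangle/\sqrt{\dhead}.
\]
The scores of head $h$ are given by \eqref{eq:ideal}, with $A_h$ in place of $A$.

\paragraph{The event} Let $\cG$ be the event that (b) and the following three statements hold.
\begin{enumerate}
\item[(i)] The Gram matrix of the $m+k$ embeddings is entrywise within $\varepsilon$ of the identity. So are the Gram matrices of their images under each $W_{V,h}$ and each $W_{Q,h}/\sqrt{\dhead}$.
\item[(ii)] The matrix $V$ formed by stacking the matrices $W_{V,h}/\sqrt H$ has operator norm at most $3$.
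\item[(iii)] For all $i,x,t$, the average $H^{-1}\sum_h\varphi^i(A_h)M_{A_h}(x,t)$ is within $1/(32J)$ of $\E[\varphi^i(A)M_A(x,t)]$.
\end{enumerate}
The functions $\varphi^i$ involve only positions and reserved tokens, so $\cG$ has the stated invariance. Statement (i) implies (a).

By Gaussian concentration \cite{Ver18}, (i) fails with probability at most $CH(m+k)^2e^{-c'\varepsilon^2\min(d,\dhead)}$. Since $H\dhead\ge d$, (ii) fails with probability at most $e^{-H\dhead/2}$.

For (iii), condition on the embeddings and all the $W_{Q,h},W_{V,h}$, and assume (i). The arrays $A_h$ are then independent and centered Gaussian. The covariance of $A_h$ is the Kronecker product of two of the Gram matrices in (i). For fixed $i,x,t$, the summand depends on at most $3$ rows and $3k$ columns. The covariance $\Gamma$ of these entries satisfies $\|\Gamma-I\|_F\le27k\varepsilon\le1/2$.

Consequently $\KL(N(0,\Gamma)\|N(0,I))\le\|\Gamma-I\|_F^2/2$. By Pinsker's inequality, the mean of each summand is within $Ck\varepsilon\Phi\le1/(64J)$ of its ideal value. There are at most $m^k$ strings. By Hoeffding's inequality and a union bound, (iii) fails with conditional probability at most $2Jm^{k+1}e^{-c'H/(J\Phi)^2}$.

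For (b), condition on everything except the $W_{O,h}$, and assume (i). Then $o(x;\theta_0)-u_l$ is an isotropic centered Gaussian, with variance at most $C\sigma_O^2$ per coordinate. Gaussian and chi-square tail bounds, with a union bound over strings and tokens, give (b). Under the width assumption, each of the four failure probabilities is at most $1/(4m)$.

\paragraph{The direction} Let $I_1$ be the set of rules with a wildcard output. Let $I_2$ be the set of the other rules, and $y_i$ their outputs. Put
\[
\psi_h=\sum_{i\in I_1}\varphi^i(A_h),\qquad T_h=-\sum_{i\in I_2}\varphi^i(A_h)\,e_{y_i}e_\bos^T .
\]
For the standard layer, let $v/4$ add $H^{-1/2}(\psi_hI+T_h)W_{V,h}^T$ to $W_{O,h}$. For the modified layer, let it add $H^{-1/2}T_hW_{V,h}^T$ to $W_{O,h}$ and $H^{-1/2}\psi_h$ to $b_h$.

The parts involving $T_h$ or $b_h$ have total squared norm at most $C\Phi^2$, and change $o(x)$ by at most $C\Phi$. The remaining part, present only in the standard layer, has squared norm at most $\Phi^2\|V\|_F^2\le9\Phi^2d$. It changes $o(x)$ by
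\[
\frac1H\sum_h\psi_hW_{V,h}^TW_{V,h}c_h=V^T\big(H^{-1/2}\psi_hW_{V,h}c_h\big)_{h\in[H]},
\]
which has norm at most $C\Phi$ by (i) and (ii).

By (i), both $\langle e_t,c_h\rangle$ and $\langle W_{V,h}e_t,W_{V,h}c_h\rangle$ are within $(1+|\gamma|)\varepsilon$ of $M_{A_h}(x,t)$. So in either layer, $v/4$ changes the logit of $t$ by
\[
\sum_{i\in I_1}\frac1H\sum_h\varphi^i(A_h)M_{A_h}(x,t)-\sum_{i\in I_2}\one[t=y_i]\,\frac1H\sum_h\varphi^i(A_h)M_{A_h}(x,\bos)+O(\varepsilon\Phi).
\]
By (iii) and Lemma~\ref{lem:ideal}, for $t\ne\bos$ this is within $1/8$ of the number of votes for $t$. For $t=\bos$ it is at most $1/8$. The correct label has at least one vote more than any other token, so $v/4$ has margin at least $3/4$.

For the last assertion of Theorem~\ref{thm:upper}, omit the terms $\psi_hI$, and let $v/4$ add $1/2$ to $b_0$ instead. Then $\|v\|^2\le C\Phi^2$. Up to an error of $1/8$, the logit of $t$ changes by $\frac12\one[t=x_l]$ plus the number of votes for $t$ from $I_2$. Whether the unique firing rule is in $I_1$ or in $I_2$, the margin of $v/4$ is at least $1/4$.
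\end{proof}

\subsection{The loss along the trajectory}

Work on $\cG$. We use a comparator split into two parts, following \cite{WBTY24}. Write $R(\theta)=\lambda\|o(x;\theta)\|^2$. Let $P_t$ be the predicted probability of token $t$, and let $\xi=1-P_y$. The gradient of the cross-entropy with respect to $o$ is $\sum_{t\ne y}P_t(e_t-e_y)$. By Lemma~\ref{lem:margin}, for a constant $G$ and all $\theta$,
\[
\|\nabla\CE\|\le G\xi,\qquad \langle\nabla\CE,v\rangle\le-\xi,\qquad \|\nabla R\|^2\le G^2\lambda R .
\]
Put $\theta'=\theta_0+(2K+2)(\log m)v$ and $\theta''=\theta'+G^2\eta v$. At $\theta'$, every string of the task has margin at least $2\log m$, so $\CE(\theta')\le1/m$. Also,
\[
\|\theta''-\theta_0\|^2\le KD\log^2m,\qquad R(\theta'')\le K\lambda(\log^2m+\sigma_O^2d).
\]

Consider the step from $\theta_i$ on the sample $(x_{i+1},y_{i+1})$. Both $\CE$ and $R$ are convex in $\theta$. Therefore
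\begin{align*}
\|\theta_{i+1}-\theta''\|^2-\|\theta_i-\theta''\|^2
&\le2\eta\big(\CE(\theta')-\CE(\theta_i)\big)-2\eta^2G^2\xi+2\eta\big(R(\theta'')-R(\theta_i)\big)\\
&\qquad+2\eta^2G^2\xi^2+2\eta^2G^2\lambda R(\theta_i)\\
&\le2\eta\big(1/m+R(\theta'')\big)-\eta\,\ell_\lambda(\theta_i;x_{i+1},y_{i+1}).
\end{align*}
The last step uses $\xi^2\le\xi$ and $2\eta G^2\lambda\le1$. Summing over $i$, and using $N\le\rho\le m$, gives
\begin{equation}\label{eq:regret}
\frac1N\sum_{i=0}^{N-1}\ell_\lambda(\theta_i;x_{i+1},y_{i+1})\le K\Big(\frac{D\log m}N+\lambda(\log^2m+\sigma_O^2d)\Big).
\end{equation}

\subsection{Transfer to unseen symbols}

This step is a variant of online-to-batch conversion \cite{CCG04}. Condition on the first $i$ samples and on the template $z$ of sample $i+1$, but not on the initialization. Call sample $i+1$ \emph{fresh} if none of its substituted tokens occurs in the first $i$ strings. It is fresh with probability at least $1-ki/\rho\ge1/2$.

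Fix a fresh value of this sample. Some permutation of $\cX$ fixes $\cR$ and all the tokens in the first $i$ strings, and maps the sample to the test sample with template $z$. Apply this permutation to the embeddings. It preserves the law of the initialization, the event $\cG$, and the iterate $\theta_i$, since the softmax denominator is a symmetric sum over tokens. So $\one_\cG\ell_\lambda(\theta_i;\cdot)$ has the same expectation on the two samples. The loss is nonnegative, and hence
\[
\E[\one_\cG\ell_\lambda(\theta_i;x_{\mathrm{test}},y_{\mathrm{test}})]\le2\E[\one_\cG\ell_\lambda(\theta_i;x_{i+1},y_{i+1})].
\]
Average over $i$, and apply \eqref{eq:regret} and convexity. \qed

\section{The sample lower bound (Proofs of Theorem~\ref{thm:samples} and Corollary~\ref{cor:law})}\label{app:samples}

Unrolling Definition~\ref{def:net} on a copy family gives
\begin{equation}\label{eq:unroll}
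o_t:=o(x^t)=\omega(x^t)\Big(u+\sum_{i=1}^LW_ia_i(x^t)\Big).
\end{equation}
The vector $u=\iota_1\cdots\iota_Lh_l^0$ does not depend on $t$. The vector $a_i(x^t)$ does not depend on $W_i,\dots,W_L$. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$, and $\Pi_V^\perp=I-\Pi_V$.

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Let $\bar e=\avg_te_t$ and $v_t=e_t-\bar e$. By Jensen's inequality, $\log\sum_{t'\in\cX}e^{\langle e_{t'},o_t\rangle}\ge\log|U|+\langle\bar e,o_t\rangle$. Therefore
\begin{equation}\label{eq:gain}
\cL_U\ge\log|U|-\avg_t\langle v_t,o_t\rangle .
\end{equation}
By the definition of $\kappa$, every matrix $T$ that does not depend on $t$ satisfies
\begin{equation}\label{eq:spread}
\avg_t\|Tv_t\|^2\le\kappa\|T\|_F^2 .
\end{equation}

\emph{What training reveals.} A forward pass accesses $W_i^0$ through at most $k$ products $W_i^0a$. A backward pass accesses it through at most $k$ products $(W_i^0)^Tb$, where the vectors $b$ are the gradients with respect to the $h_j^i$. The columns of the gradient with respect to $W_i$ lie in the span of these vectors $b$. Let $A_i$ and $B_i$ be the spans of all the vectors $a$ and $b$, respectively, used in training. Each has dimension at most $Nk$.

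Let $\mathcal T$ consist of the initial $\vartheta$, the data, the method's randomness, and all these queries and their answers. It determines the trained $\vartheta,\alpha_i,\Delta_i$, and thus also $u$, the $v_t$ and $\kappa$.

We use Gaussian conditioning, as in \cite{Bol14,BM11}. Given the past, each query reveals a fixed linear function of one Gaussian matrix. The component orthogonal to everything revealed remains an independent isotropic Gaussian. By induction on the queries, conditionally on $\mathcal T$ we can write
\[
W_i^0=W_i^0\Pi_{A_i}+\Pi_{B_i}W_i^0\Pi_{A_i}^\perp+\Pi_{B_i}^\perp\widetilde W_i\Pi_{A_i}^\perp .
\]
The first two terms are determined by $\mathcal T$. The $\widetilde W_i$ are independent, with independent $N(0,\sigma_i^2)$ entries. Define
\[
V=\R u+\sum_i(W_i^0A_i+B_i),\qquad\text{so that}\qquad\dim V\le2NkL+1 .
\]

\emph{What a test input adds.} Fix $t$. Let $\hat a_i$ be the unit vector along $\Pi_{A_i}^\perp a_i(x^t)$, or a fixed unit vector if that projection vanishes. Put $g_i=\widetilde W_i\hat a_i/\sigma_i$. The vector $\hat a_i$ is determined by $\mathcal T$ and $\widetilde W_1,\dots,\widetilde W_{i-1}$. So, given $\mathcal T$, the vectors $g_1,\dots,g_L$ are independent standard Gaussians.

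Hence $G_t=\mathrm{span}(\Pi_V^\perp g_1,\dots,\Pi_V^\perp g_L)$ is a uniformly distributed subspace of $V^\perp$, of dimension at most $L$. Put $X=\avg_t\|\Pi_{G_t}v_t\|^2$. If $V^\perp=\{0\}$ then $X=0$. Otherwise, by \eqref{eq:spread},
\[
\E[X\mid\mathcal T]\le\frac{L}{\dim V^\perp}\avg_t\|\Pi_V^\perp v_t\|^2\le\kappa L .
\]
Thus $X\le\kappa L/\delta$ with probability at least $1-\delta$.

\emph{Bounding the gain.} Put $w_t=\omega(x^t)\sum_i\Pi_V^\perp\Delta_ia_i(x^t)$. This vector is zero for a span-preserving method. In general $\avg_t\|w_t\|^2\le F^2$. Applying Cauchy--Schwarz and \eqref{eq:spread} to each summand also gives $\avg_t\langle v_t,w_t\rangle\le\sqrt\kappa F$.

By \eqref{eq:unroll}, $o_t-w_t\in V\oplus G_t$. Since $w_t\perp V$,
\[
\langle v_t,o_t\rangle=\langle\Pi_{V\oplus G_t}v_t,o_t\rangle+\langle v_t,w_t\rangle-\langle\Pi_{G_t}v_t,w_t\rangle .
\]
By Cauchy--Schwarz and \eqref{eq:spread},
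\[
\avg_t\langle v_t,o_t\rangle\le\tau\sqrt{\kappa(2NkL+1)+X}+F(\sqrt\kappa+\sqrt X)\le2\sqrt{\kappa L/\delta}\,\big(\tau\sqrt{Nk}+F\big).
\]
Together with \eqref{eq:gain}, this proves \eqref{eq:lower}.

\emph{Stationary points.} With positive weight decay, a stationary $W_i$ is a multiple of the gradient of the data loss. That gradient is a sum of at most $Nk$ matrices of rank one. So all the $o_t$ lie in one subspace of dimension at most $NkL+1$. By \eqref{eq:spread}, $\avg_t\langle v_t,o_t\rangle\le\tau\sqrt{\kappa(NkL+1)}$, which suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
(a) Use one rule per template, so that $K$ is a constant. For large $C'$, the chosen $\lambda$ is admissible in Theorem~\ref{thm:upper}. The theorem gives
\[
\E[\one_\cG\CE]\le3KD(\log m)/N,\qquad\E[\one_\cG\|o\|^2]\le3K\log^2m .
\]
Restricting to one template $z$ multiplies these bounds by at most $1/\mu(z)$. They hold for every test substitution, so they can be averaged over a copy family. Markov's inequality completes the proof.

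(b) Apply the Gaussian operator norm bound to the matrix with rows $(e_t)_{t\in U}$. With probability at least $1-e^{-d/2}>3/4$, it gives
\[
\kappa\le\frac{(\sqrt{|U|}+2\sqrt d)^2}{d|U|}\le\frac9d .
\]
Take $\delta=1/4$ in Theorem~\ref{thm:samples}. With positive probability, this bound on $\kappa$, inequality \eqref{eq:lower} and the assumed success event all hold. Since $\log|U|\ge\frac12\log m$, we get $\frac14\le12B\sqrt{NkL/d}$.
\end{proof}

\section{The information lower bound (Proofs of Theorem~\ref{thm:info} and Corollary~\ref{cor:info})}\label{app:info}

Constants in this appendix are absolute. We use standard concentration bounds for Gaussian and subgaussian matrices \cite{Ver18}, and two further inequalities.

The first is the geometric Brascamp--Lieb inequality \cite{Bal89}, in Gaussian form. Let unit vectors $v_t$ and a number $p>0$ satisfy $p\sum_tv_tv_t^T\preceq I$. Then, for a standard Gaussian vector $g$ and nonnegative functions $f_t$,
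\begin{equation}\label{eq:BL}
\E\prod_tf_t(\langle v_t,g\rangle)^p\le\prod_t\big(\E_{\xi\sim N(0,1)}f_t(\xi)\big)^p .
\end{equation}
(The usual hypothesis is a weighted decomposition of the identity. To reach it, add further weighted vectors with constant functions.)

The second is the variational inequality $\E_Qf\le\KL(Q\|P)+\log\E_Pe^f$. With $f=cd\one_B$, it shows that
\begin{equation}\label{eq:rare}
P(B)\le Ce^{-cd}\quad\Longrightarrow\quad Q(B)\le C'\,\frac{\KL(Q\|P)+1}d .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
We may assume $L\le c_0d$ for a small constant $c_0$, and $m\ge8d$, since otherwise the bound is trivial for large $C$. Define $\zeta>0$ by $\Prob[N(0,1)>\zeta]=d/(m-k)$, and put $\varepsilon=e^{-0.2\zeta^2}$. The Gaussian tail at $\zeta$ is at least $ce^{-0.6\zeta^2}$, so $\varepsilon\le C(d/m)^{1/3}$.

\emph{Step 1. A normalized logit.} We use \eqref{eq:unroll}. A hat denotes normalization to unit length, with a fixed choice for the zero vector. For $t\in U$, put
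\[
g_0=\sqrt d\,\hat u,\qquad s_0=\|u\|/\sqrt d,\qquad g_i=W_i\hat a_i(x^t)/\sigma_i,\qquad s_i=\sigma_i\|a_i(x^t)\|\quad(i\ge1).
\]
Then $o_t$ is a positive multiple of $h=\sum_{i=0}^Ls_ig_i$. Also put
\[
\xi_0(t)=\langle e_t,g_0\rangle,\qquad w_0=s_0,\qquad \xi_i(t)=\langle\hat e_t,g_i\rangle,\qquad w_i=\|e_t\|s_i\quad(i\ge1).
\]
Let $S_i=\sum_{j\le i}w_j^2$ and $r_i=\sqrt{S_{i-1}/S_i}$, with $r_i=1$ if $S_i=0$. Define
\[
Z_0(t)=\xi_0(t),\qquad Z_i(t)=r_iZ_{i-1}(t)+\sqrt{1-r_i^2}\,\xi_i(t).
\]
By induction, $\sqrt{S_L}\,Z_L(t)=\sum_iw_i\xi_i(t)=\langle e_t,h\rangle$.

\emph{Step 2. Success forces a large normalized logit.} Let $B_t$ be the event that at least one of the following statements fails.
\begin{enumerate}
\item[(i)] $\|e_t\|\le1.05$.
\item[(ii)] The matrix $[g_0,\dots,g_L]$ has least singular value at least $0.95\sqrt d$.
\item[(iii)] Some token $t'$ not occurring in $x^t$ has $\langle e_{t'},\hat h\rangle\ge\zeta/\sqrt d$.
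\end{enumerate}
Under $P$, statement (i) fails with probability at most $e^{-cd}$.

The matrix $G=[g_1,\dots,g_L]$ is standard Gaussian and independent of $u$. Outside an event of probability $Ce^{-cd}$, its least singular value is at least $0.99\sqrt d$, and $\|G^T\hat u\|\le0.01\sqrt d$. These two bounds imply (ii).

The embeddings of the tokens absent from $x^t$ are independent of $h$. So (iii) fails with probability at most $(1-d/(m-k))^{m-k}\le e^{-d}$. Altogether, $P(B_t)\le Ce^{-cd}$.

Suppose that $B_t$ does not occur, and that $t$ is the unique token with the largest logit on $x^t$. Then $h\ne0$, and
\[
\langle e_t,h\rangle\ge\frac{\zeta\|h\|}{\sqrt d}\ge0.95\,\zeta\Big(\sum_is_i^2\Big)^{1/2}\ge0.9\,\zeta\sqrt{S_L}.
\]
So, with $Y=\avg_t\one[Z_L(t)\ge0.9\zeta]$,
\begin{equation}\label{eq:acc}
\Acc_U\le Y+\avg_t\one_{B_t}.
\end{equation}

\emph{Step 3. One sublayer gains little on one input.} Let $r\in[0,1]$ and $b=2r^2/(1+r^2)\in[0,1]$. For $\xi\sim N(0,1)$, a Gaussian integral gives
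\[
\E\,e^{(rz+\sqrt{1-r^2}\,\xi)^2/4}=\sqrt{2-b}\;e^{bz^2/4}\le(\sqrt e)^{1-b}\big(e^{z^2/4}\big)^b\le e^{z^2/4}+1 .
\]
Hence the functions $\Psi_i(z)=1+\varepsilon(e^{z^2/4}+L-i)$ satisfy
\begin{equation}\label{eq:potential}
\E\,\Psi_i\big(rz+\sqrt{1-r^2}\,\xi\big)\le\Psi_{i-1}(z).
\end{equation}

\emph{Step 4. The inputs act as $\Omega(d)$ independent trials.} Under $P$, the vectors $\hat e_t$ are independent and uniform on the sphere. Since $|U|\ge d$, for a constant $C_1\ge1$ the event
\[
\cE=\Big\{\sum_{t\in U}\hat e_t\hat e_t^T\preceq\frac{C_1|U|}d\,I\Big\}
\]
has probability at least $1-2e^{-d}$. Put $p=d/(C_1|U|)\le1$ and $d'=p|U|=d/C_1$.

Condition on $\vartheta$ and $W_1,\dots,W_{i-1}$. This fixes $\cE$ and, for every $t$, the values of $Z_{i-1}(t)$, $r_i$ and $\hat a_i(x^t)$. The variable $\xi_i(t)$ is the Frobenius inner product of the standard Gaussian matrix $W_i/\sigma_i$ with the unit-norm matrix $\hat e_t\hat a_i(x^t)^T$. On $\cE$, every matrix $T$ satisfies
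\[
p\sum_t\langle T,\hat e_t\hat a_i(x^t)^T\rangle^2\le p\sum_t\|T^T\hat e_t\|^2\le\|T\|_F^2 .
\]
So \eqref{eq:BL} applies. Using it together with \eqref{eq:potential}, for $i=L,\dots,1$ in turn, gives
\[
\E_P\Big[\one_\cE\prod_t\Psi_L(Z_L(t))^p\Big]\le\E_P\prod_t\Psi_0(\xi_0(t))^p\le\big(1+\varepsilon(\sqrt2+L)\big)^{d'}.
\]
The last step uses Jensen's inequality and the fact that the $\xi_0(t)$ are independent standard Gaussians. This fact holds because the last token is not in $U$, so $u$ is independent of $(e_t)_{t\in U}$.

We have $\Psi_L\ge1$ everywhere, and $\Psi_L(z)\ge2$ for $z\ge0.9\zeta$. Therefore
\[
\E_P\,2^{d'Y\one_\cE}\le2e^{d'\varepsilon(L+2)} .
\]
By the variational inequality,
\[
\E_Q[Y\one_\cE]\le\frac{\varepsilon(L+2)}{\log2}+\frac{\KL(Q\|P)+\log2}{d'\log2}.
\]
Apply \eqref{eq:rare} to the complement of $\cE$ and to each $B_t$, and substitute into \eqref{eq:acc}.
\end{proof}

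\begin{proof}[Proof of Corollary~\ref{cor:info}]
(a) Let $P_*$ be the posterior. Then $\KL(Q\|P_*)\le\KL(P\|P_*)$. This is trivial if $Q=P_*$, and follows from data processing in the Markov case. Expanding both sides and cancelling the normalizing constant gives
\[
\KL(Q\|P)+\E_Q\cL\le\E_P\cL\le N\ell_0 .
\]
Since $\cL\ge0$, the claim follows.

(b) The network with trained weights replaced by $\sqrt{1-\epsilon^2}\,\theta_0+\epsilon g$ has law $P$. Condition on the initialization and on $\hat\theta$. The two noisy weight vectors are then Gaussians with covariance $\epsilon^2I$, and their relative entropy is at most $\|\hat\theta-\theta_0\|^2/(2\epsilon^2)$. The claim follows from the joint convexity of relative entropy.
\end{proof}

\end{document}
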